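\documentclass[a4paper,10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,parskip}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{propo}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\renewcommand{\Re}{{\rm Re}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Ch}{\widehat{\mathbb{C}}}
\newcommand{\lt}{{\mathscr L}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Uniform Weyl laws]{Uniform Weyl laws for a class of twisted M\"obius transfer operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study transfer operators of M\"obius contractions which generate a Schottky group, twisted by arbitrary $N\times N$ unitary matrices. For an open class of strongly contracting systems, and weights $(\gamma')^se^{G\circ\gamma}$ with $\Re s>0$, the number of eigenvalues of modulus at least $1/r$ is $N(\kappa\log r+O(1))$, uniformly in $N$, $r\geq1$ and the twist. The constant $\kappa$ is given by the period matrix of the Schottky curve. The same law holds for a class of real systems which need not contract strongly. Under hypotheses on the level curves of a harmonic function, we also prove a uniform Weyl law for singular values and show that the rescaled untwisted Fredholm determinant converges to the Riemann theta function of the curve.
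\end{abstract}

\subjclass[2020]{37C30, 47B33, 30F40, 14H42}
\keywords{Ruelle eigenvalues, Transfer operators, Weyl law, Schottky groups, Theta functions}

\maketitle
\tableofcontents

\section{Setting and introduction}
Since Ruelle \cite{Ruelle}, the eigenvalues of transfer operators built from holomorphic contractions of one variable are known to decay at least exponentially, see \cite{BJ} for explicit bounds. The true rate is seldom known. Recently Naud \cite{Naud} twisted such operators by random $N\times N$ permutation matrices and showed that, at a fixed scale, the number of singular values grows linearly in $N$. A classical Weyl law comes with a geometric constant, a volume, and we ask what plays this role here. {\it How many eigenvalues and singular values are there per unit of $N$ and per unit of logarithmic scale?} For the systems considered below the answer is a capacity of a Riemann surface, and it depends neither on the twist nor on the weight.

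By a {\it regular domain} we mean a bounded Jordan domain of $\C$ with real-analytic boundary. Let $\Omega_0$ be regular and $d\geq2$. M\"obius maps $\gamma_1,\ldots,\gamma_d$, together with regular domains $D_1,\ldots,D_d,\Delta_1,\ldots,\Delta_d$, form a {\it Schottky system} on $\Omega_0$ if the following holds.
\begin{enumerate}
\item These $2d$ domains have disjoint closures, $\overline{D_j}\subset\Omega_0$ and $\overline{\Delta_j}\cap\overline{\Omega_0}=\emptyset$.
\item For all $j$, we have $\gamma_j(\Ch\setminus\overline{\Delta_j})=D_j$.
\end{enumerate}
Fix $s\in\C$, a branch of each $(\gamma_j')^s$ on $\Omega_0$, and a function $G$ holomorphic near $\bigcup_j\overline{D_j}$. Given {\it any} unitary $N\times N$ matrices $U_1,\ldots,U_d$, set
$$A_jf:=(\gamma_j')^s\,(e^Gf)\circ\gamma_j,\qquad \lt_N:=\sum_{j=1}^dA_j\otimes U_j,$$
acting on the Bergman space $\mathcal H_N$ of square integrable holomorphic maps $\Omega_0\to\C^N$. The general weights of \cite{Naud} correspond to $s=0$, and those of its introductory example to $G=0$. The counting functions of eigenvalues (with algebraic multiplicity) and of singular values are
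$$\mathcal M(r):=\#\{k\,:\,|\lambda_k(\lt_N)|\geq 1/r\},\qquad \mathcal N(r):=\#\{k\,:\,\mu_k(\lt_N)\geq 1/r\}.$$

The operator $\lt_N$ only involves the semigroup generated by the $\gamma_j$, but our answer involves the whole group. This is a Schottky group. Let $\mathscr D$ be its domain of discontinuity and $X$ the quotient, a compact Riemann surface of genus $d$. Let $\omega_1,\ldots,\omega_d$ be the holomorphic $1$-forms on $X$ with $\oint_{\partial D_k}\omega_j=2\pi i\delta_{jk}$. Given $x_0\in\partial\Omega_0$, the functions $\mathcal E_j(x):=\exp\int_{x_0}^x\omega_j$ are single valued on $\mathscr D$, and
$$\mathcal E_j\circ\gamma_k=e^{-B_{jk}}\mathcal E_j,$$
where $iB/2\pi$ is a period matrix of $X$. Thus $B$ is symmetric and $\Re B$ is positive definite. With $\one=(1,\ldots,1)$, we set
$$p=(p_1,\ldots,p_d):=(\Re B)^{-1}\one,\qquad \kappa:=p_1+\ldots+p_d.$$

\noindent{\bf A typical example}. Fix $2d$ distinct points $a_j,b_j\in\C$ with $b_j\neq0$. For $0<|q_j|<1$, let $\gamma_j$ be the M\"obius map with attracting point $a_j$, repelling point $b_j$ and multiplier $q_j$:
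\begin{equation}\label{example}
\xi_j\circ\gamma_j=q_j\xi_j,\qquad \xi_j(x):=\frac{x-a_j}{1-x/b_j}.
\end{equation}
If $a_j\in\Omega_0$ and $b_j\notin\overline{\Omega_0}$, these maps form a Schottky system once the $q_j$ are small. We will see that $p_j\sim1/\log(1/|q_j|)$ as the multipliers tend to $0$. Our main result is the following.

\begin{thm}\label{main}
Assume that $|a_j|<2/5$ and $|b_j|>5/2$ for all $j$. There exist $q_0,K>0$, depending only on these points, with the following property. Let $\gamma_j$ be given by (\ref{example}) with $0<|q_j|<q_0$, let $\Omega_0$ be the unit disc $\D$, let $\Re s>0$ and let $G$ be holomorphic on $\D$.
\begin{enumerate}
\item There is $C>0$ such that for all $N\geq1$, all unitary $U_1,\ldots,U_d$ and all $r\geq1$,
\begin{equation}\label{weyl}
|\mathcal M(r)-N\kappa\log r|\leq CN.
\end{equation}
\item There are $\tau_1,\ldots,\tau_d\in\R$ and $r_0>0$, independent of $N$ and of the $U_j$, such that
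$$\mathcal M(r)=N\sum_{j=1}^d\lfloor p_j\log r+\tau_j\rfloor$$
whenever $r\geq r_0$ and $\mathrm{dist}(p_j\log r+\tau_j,\Z)\geq Kp_j$ for all $j$.
\end{enumerate}
\end{thm}

The radii covered by the exact formula have logarithmic density at least $1-2K\kappa$, which tends to $1$ as the multipliers tend to $0$. Whatever the twist, the small eigenvalues are thus confined to $d$ geometric progressions of rings. For real maps, strong contraction can be replaced by a geometric hypothesis, which we now describe. Set
$$P:=\overline{\Omega_0}\setminus\bigcup_jD_j,\qquad Q:=\Ch\setminus\Big(\Omega_0\cup\bigcup_j\Delta_j\Big).$$
In the disjoint union of $P$ and $Q$, glue $\partial\Delta_j$ to $\partial D_j$ by $\gamma_j$. This gives the surface $X_0$ obtained by cutting $X$ along $\partial\Omega_0$. Let $u$ be the harmonic function on $X_0$ equal to $1$ on the copy of $\partial\Omega_0$ in $P$ and to $0$ on the copy in $Q$. The capacity of $X_0$ is
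$$\kappa(\Omega_0):=\frac1{2\pi}\int_{X_0}|\nabla u|^2.$$
We will use two hypotheses.
\begin{itemize}
\item[(H1)] The function $u$ is constant on $\partial D_1\cup\ldots\cup\partial D_d$.
\item[(H2)] Hypothesis (H1) holds and $du$ is a harmonic form on all of $X$.
\end{itemize}
Deforming the $D_j$ does not change $X_0$, and deforming $\Omega_0$ does not change $X$. The hypotheses therefore ask that these curves can be, and have been, placed along level lines. In $\S6$ we arrange (H1) for the maps (\ref{example}) with small multipliers and any regular $\Omega_0$ as in the example. We also arrange (H2) in the setting of Theorem \ref{main}, and for a family of real systems which realizes every hyperbolic pair of pants with three funnels.

\begin{thm}\label{real}
Assume (H2) and $\Re s>0$. If all the $\gamma_j$ belong to $\mathrm{PSL}_2(\R)$ and $p_1,\ldots,p_d$ are linearly independent over $\mathbb Q$, then (\ref{weyl}) holds for all $N$, all unitary twists and all $r\geq1$.
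\end{thm}

For singular values less is needed.

\begin{thm}\label{singular}
Assume (H1), and let $s\in\C$ and $G$ be arbitrary. There is $C>0$ such that for all $N$, all unitary twists and all $r\geq1$,
$$|\mathcal N(r)-N\kappa(\Omega_0)\log r|\leq CN.$$
\end{thm}

By the Dirichlet principle $\kappa\leq\kappa(\Omega_0)$, with equality under (H2). This is the geometric counterpart of Weyl's inequality between eigenvalues and singular values. The curve $X$ also governs the finer structure of the spectrum. For $y\in(\C^*)^d$ and $n\in\Z^d$, write $y^n=\prod_jy_j^{n_j}$, and let
$$\vartheta(y):=\sum_{l\in\Z^d}e^{-\frac12l\cdot Bl}y^l$$
be the Riemann theta function of $X$. Products and exponentials of vectors are taken coordinatewise.

\begin{thm}\label{theta}
Assume (H2) and $\Re s>0$. There exist $\chi\in(\C^*)^d$ and constants $C_n\neq0$ such that, as $n\in\Z^d$ tends to infinity within a bounded distance of the ray $\R_+p$,
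$$C_n^{-1}y^{-n}\det\Big(1-\sum_{j=1}^de^{(Bn)_j}y_jA_j\Big)\longrightarrow\vartheta(\chi y),$$
locally uniformly on $(\C^*)^d$. If $d=2$, the untwisted operator $A_1+A_2$ satisfies $\mathcal M(r)=\kappa\log r+O(1)$ with no further assumption.
\end{thm}

Let us compare with earlier work. In \cite{Naud}, for general holomorphic contractions, it is shown that $\mathcal M(r)$ and $\mathcal N(r)$ are $O(Nr)$, that $\mathcal N(r_0)$ is of order $N$ with high probability for some $r_0$, and that the averaged distribution of singular values converges. No lower bound on $\mathcal M(r)$ is obtained there, and the existence of a limit distribution of eigenvalues is conjectured. Our hypotheses are stronger, but our estimates hold for every realization of the twist and at all scales at once. In the setting of Theorem \ref{main}, any such limit distribution has mass $\kappa\log r+O(1)$ on $\{|\lambda|\geq1/r\}$ and vanishes on infinitely many annuli.

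As far as we know, the results are new already for $N=1$. Lower bounds along subsequences are known for generic weights \cite{NaudGen} and for a dense set of circle maps \cite{BN}. The spectrum is explicit for Blaschke products \cite{BJS}, and Alkauskas \cite{Alk} found the asymptotics of the eigenvalues for the Gauss map. In these last two cases the rate is read off one periodic point, whereas here all the branches contribute and interact. For a single weighted composition operator, the decay rate of singular values is a Green capacity \cite{LQR,LLQR}, and Theorem \ref{singular} is a counterpart of this for sums.

Several ideas in the proofs are borrowed. Dividing by the exponential of an abelian integral, so as to reach a fixed problem on a Riemann surface, goes back to Widom \cite{Widom} and to Deift--Its--Zhou \cite{DIZ}. The limit determinant of $\S5$ is of the kind met in the sewing of free fermions, where its relation to theta functions is well known, see for example \cite{TZ}.

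{\bf Organization of the paper.} In $\S2$ we build exponential weights adapted to the scale $r=e^t$, and a fractional derivative which reduces any exponent $s$ to $1/2$. In $\S3$ we factor the transfer operator into a restriction and a summation. Inverting each factor on its low frequencies produces a scattering operator, which converges in trace norm as $t\to\infty$. The twist does not enter this step, and this is the source of uniformity in $N$. Theorem \ref{singular} is proved in $\S4$, and Theorems \ref{theta} and \ref{real} in $\S5$. In $\S6$ we check the hypotheses on examples and prove Theorem \ref{main}.

{\bf Related questions}. Estimate (\ref{weyl}) extends to $s=0$ when $G$ is constant. Indeed, differentiation then intertwines the operators with $s=0$ and $s=1$, so their eigenvalue counts differ by at most $N$. We do not know whether it holds for $s=0$ and general $G$. The continued fraction maps $1/(j+x)$ of \cite{Naud} are not covered by our results, since $\gamma_i^{-1}\gamma_j$ is parabolic. Some hypothesis on the branches is unavoidable: for $\gamma_j(x)=c_jx^2$ on $\D$ and $s=0$, there are at most $N$ non-zero eigenvalues.

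\section{Exponential weights and a fractional derivative}
From here to the end of $\S5$ we assume (H1) and, unless otherwise stated, $\Re s>0$. After a translation, $0\in\Omega_0$.

\subsection{The weights}
Let $\theta\in(0,1)$ be the value of $u$ on the curves $\partial D_j$. Set $u_P:=u-1$ on $P$ and $u_Q:=u$ on $Q$. Both functions vanish on $\partial\Omega_0$ and extend harmonically across the boundary curves by reflection. By Hopf's lemma they have no critical point on these curves. Near $\partial\Delta_j$ we have $u_Q=u_P\circ\gamma_j+1$. Let $2\pi\phi_j>0$ be the flux of $\nabla u_P$ out of $D_j$. Green's formula gives $\kappa(\Omega_0)=\sum_j\phi_j$.

The functions $u_P$ and $u_Q$ have the same fluxes as $\sum_j\phi_j\log|\mathcal E_j|$. They therefore differ from it by $\Re\psi_P$ and $\Re\psi_Q$, with $\psi_P$ holomorphic near $P$ and $\psi_Q$ holomorphic near $Q$.

Our large parameter is a pair $(t,n)\in\R_+\times\Z^d$ such that {\it $t\to+\infty$ and $n-t\phi$ stays bounded}. We usually omit it from the notation, and we write $|n|=\sum_jn_j$. Define
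$$E_P:=e^{t\psi_P}\prod_j\mathcal E_j^{n_j},\qquad E_Q:=e^{t\psi_Q}\prod_j\mathcal E_j^{n_j}.$$
These functions are holomorphic and do not vanish, near $P$ and $Q$ respectively, and
$$\log|E_P|=tu_P+O(1),\qquad\log|E_Q|=tu_Q+O(1).$$
Since $\psi_Q-\psi_P\circ\gamma_j$ has constant real part, there are constants $\zeta_j$ with
\begin{equation}\label{zeta}
E_Q=\zeta_j\,E_P\circ\gamma_j\ \ \text{near }\partial\Delta_j,\qquad\log|\zeta_j|=t+O(1).
\end{equation}
Under (H2), the form $2\partial u$ is holomorphic on $X$, hence equal to $\sum_j\phi_j\omega_j$. We can then take $\psi_P=\psi_Q=0$, and we get
\begin{equation}\label{H2}
\phi=p,\qquad E_P=E_Q,\qquad\zeta_j=e^{(Bn)_j}.
\end{equation}

\subsection{Collars and Hardy spaces}
A {\it collar} is a bounded annulus $\mathcal C=\{\ell_0<v<\ell_1\}$, where $v$ is harmonic without critical point near $\overline{\mathcal C}$, increases outwards, and has Jordan curves as level sets. It comes with non-vanishing holomorphic functions $E$ such that $\log|E|=tv+O(1)$. Gradient estimates for harmonic functions give $E'/E=2t\partial v+O(1)$ locally uniformly. We use $d+2$ thin collars:
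\begin{itemize}
\item around $\Sigma_0:=\partial\Omega_0$ and around each $\Sigma_j:=\partial D_j$, with $(v,E)=(u_P,E_P)$;
\item around a second copy $\Sigma_*$ of $\partial\Omega_0$, with $(v,E)=(u_Q,E_Q)$.
\end{itemize}
On a level curve $\Sigma$, the Cauchy integral gives a splitting $L^2(\Sigma)=H^+\oplus H^-$, written $h=h^++h^-$. Here $H^+$ is the Hardy space of the inside, and $H^-$ that of functions on the outside which vanish at $\infty$. We use an equivalent Hilbert norm for which the sum is orthogonal. If $h$ is holomorphic between two level curves, then $h^\pm$ can be computed on any level curve in between.

Set $e:=E^+$. Since $E^-$ is a Cauchy integral over any lower level curve, $e/E\to1$ locally uniformly on $\mathcal C$. For large $t$, the number of zeros of $e$ inside $\Sigma$ is therefore the winding number of $E$. Hence
$$\V:=e^{-1}H^+=H^+\oplus\V^-,$$
where $\V^-\subset H^-$ is a space of rational functions whose dimension is this winding number. With obvious indices,
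$$\dim\V_j^-=n_j\quad(1\leq j\leq d),\qquad\dim\V_0^-=\dim\V_*^-=|n|.$$
If $h$ is holomorphic near $\Sigma$, the same shift of contour shows that $(eh)^+/e\to h$ on $\Sigma$. So {\it the orthogonal projection onto $\V$ tends strongly to the identity of $L^2(\Sigma)$}.

\subsection{A fractional derivative}
For $\Re\alpha,\Re\beta>0$, define on germs at $0$
$$J_\alpha^\beta\Big(\sum_kf_kx^k\Big):=\sum_k\frac{\beta(\beta+1)\cdots(\beta+k-1)}{\alpha(\alpha+1)\cdots(\alpha+k-1)}f_kx^k.$$
Its inverse is $J_\beta^\alpha$.

\begin{lem}\label{frac}
\begin{enumerate}
\item If $f$ is holomorphic on a regular domain containing $0$, so is $J_\alpha^\beta f$.
\item Let $\mathcal C$ be a collar surrounding $0$. There is a function $m$, the exponential of a holomorphic function on $\mathcal C$, with the following property. Let $\mathcal C'\subset\mathcal C$ be the region between two level curves, and let $f=f_t$ be holomorphic inside the outer one. If $f/E$ is locally bounded on $\mathcal C'$, uniformly in $t$, then locally uniformly on $\mathcal C'$,
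$$\frac{t^{\alpha-\beta}J_\alpha^\beta f-mf}{E}\longrightarrow0.$$
\end{enumerate}
\end{lem}
\noindent{\it Proof}. Set $\lambda(x):=2x\,\partial v(x)$. On a level curve $\partial v$ has winding number $-1$, so $\lambda$ has a holomorphic logarithm. For $J_\alpha^{\alpha+1}=1+\frac x\alpha\frac d{dx}$, both claims follow from Cauchy's estimates, with $m=\lambda/\alpha$. They are stable under composition, so we may assume that $\nu:=\alpha-\beta$ has positive real part. Euler's integral then gives, near $0$,
$$J_\alpha^\beta f(x)=\frac{\Gamma(\alpha)}{\Gamma(\beta)\Gamma(\nu)}\int_0^1\tau^{\beta-1}(1-\tau)^{\nu-1}f(\tau x)\,d\tau.$$
Let $\Psi$ be a Riemann map from $\D$ onto the domain, with $\Psi(0)=0$. For $x=\Psi(w)$, integrate along $\tau=\Psi(\varrho w)/\Psi(w)$, $0\leq\varrho\leq1$. The quotients $\tau/\varrho$ and $(1-\tau)/(1-\varrho)$ never vanish, are holomorphic in $w$, and equal $1$ at $w=0$. The integral is therefore holomorphic in $w\in\D$, which proves (1).

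For (2), use these paths for the domain enclosed by $\mathcal C$, and prolong them across $\mathcal C$ by gradient lines of $v$. We get simple arcs from $0$ to $x$ depending continuously on $x$, and the formula persists by analytic continuation, with $y=\tau x$ running along the arc. Let $x$ lie in a compact subset of $\mathcal C'$, and let $\delta>0$ be small. By the maximum principle, the part of the arc below the level $v(x)-\delta$ contributes $O(e^{-\delta t}|E(x)|)$. Parametrize the rest by $\rho=v(x)-v(y)\in[0,\delta]$. Then
$$1-\tau=\frac{\rho}{\lambda(x)}(1+O(\rho)),\qquad f(y)=E(x)e^{-t\rho}\Big(\frac{f(x)}{E(x)}+O(\rho)\Big).$$
This part of the integral is thus
\begin{multline*}
\lambda(x)^{-\nu}E(x)\int_0^\delta\rho^{\nu-1}e^{-t\rho}\Big(\frac{f(x)}{E(x)}+O(\rho)\Big)d\rho\\
=\Gamma(\nu)\,t^{-\nu}\lambda(x)^{-\nu}\big(f(x)+O(|E(x)|/t)\big),
\end{multline*}
for a branch of $\lambda^{-\nu}$ fixed by the arcs. Take $m=\lambda^{-\nu}\Gamma(\alpha)/\Gamma(\beta)$. $\square$

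For $b\neq0$ and $\varphi(x)=x/(1-x/b)$ we have the covariance formula
$$J_\alpha^\beta\big[(1-x/b)^{-\alpha}f\circ\varphi\big]=(1-x/b)^{-\beta}(J_\alpha^\beta f)\circ\varphi.$$
Indeed, for $f=(1-wx)^{-\alpha}$ both sides equal $(1-(w+1/b)x)^{-\beta}$. Expanding in $w$ gives the formula for monomials, hence for all germs.

Put $J:=J_{2s}^1$ and fix rational square roots $\sqrt{\gamma_j'}$. We have $\gamma_j=\gamma_j(0)+\gamma_j'(0)\varphi$ with $b=\gamma_j^{-1}(\infty)$. Hence, for $f$ holomorphic on $D_j$,
\begin{equation}\label{cov}
JA_jf=\sqrt{\gamma_j'}\,(K_jf)\circ\gamma_j.
\end{equation}
Here $K_j$ is, up to a non-zero constant, multiplication by $e^G$ followed by the operator $J$ centred at $\gamma_j(0)$. The right hand side of (\ref{cov}) is {\it holomorphic on $\Ch\setminus\overline{\Delta_j}$ and vanishes at $\infty$}. Lemma \ref{frac} applies to $J^{\pm1}$ on the collar of $\Sigma_*$, and to $K_j^{\pm1}$ on that of $\Sigma_j$. We denote by $m_0$ and $m_j$ the functions it attaches to $J$ and $K_j$. They have holomorphic logarithms.

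\section{Scattering operators and their limits}
\subsection{Restriction and summation}
Let $\V_D:=\V_1\oplus\ldots\oplus\V_d$. Define $R:\V_0\to\V_D$ and $S:\V_D\to\V_*$ by
$$Rh:=\Big(\frac{e_0h}{e_j}\Big)_{1\leq j\leq d},\qquad S(h_1,\ldots,h_d):=\frac1{e_*}\sum_{j=1}^d\zeta_jA_j(e_jh_j).$$
Let $T$ be $R$ or $S$. Consider a pair $(h,k)$ of $L^2$ functions, on the source and target curves of $T$ respectively. We call $(h^+,k^-)$ its {\it incoming data} and $(k^+,h^-)$ its {\it outgoing data}. We call the pair a {\it limit solution} if the following holds, boundary values being taken in the Hardy sense.
\begin{itemize}
\item For $T=R$: there is $H$ holomorphic in the interior of $P$, with $H=h$ on $\Sigma_0$ and $H=k_j$ on $\Sigma_j$.
\item For $T=S$: there is $H$ holomorphic in the interior of $Q$, with $H(\infty)=0$, $H=m_0k$ on $\Sigma_*$ and $H=\sqrt{\gamma_j'}\,(m_jh_j)\circ\gamma_j$ on $\partial\Delta_j$.
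\end{itemize}

\begin{lem}\label{unique}
A limit solution with zero incoming data is zero.
\end{lem}
\noindent{\it Proof}. For $R$, the function $H$ extends holomorphically to $\Ch$ and vanishes at $\infty$. For $S$, we have $h_j\in H^-$, so $\sqrt{\gamma_j'}\,h_j\circ\gamma_j$ is holomorphic on $\Delta_j$, and $k$ is holomorphic on $\Omega_0$. Let $l$ be the sum of the $H^-$ parts of $\log m_0$ on $\Sigma_*$ and of $\log m_j\circ\gamma_j$ on the curves $\partial\Delta_j$. Then $e^{-l}H$ extends holomorphically to $\Ch$ and vanishes at $\infty$. In both cases $H=0$. $\square$

\subsection{Convergence}
All our theorems rest on the next statement.

\begin{propo}\label{scatt}
Let $T$ be $R$ or $S$. For $t$ large, the map $h\mapsto(h^+,(Th)^-)$ is a bijection from the source of $T$ onto $H^+_{\rm source}\oplus\V^-_{\rm target}$. Let $\sigma_t^T$ send the incoming data of $(h,Th)$ to its outgoing data, and extend it by zero on the orthogonal complement in $H^+_{\rm source}\oplus H^-_{\rm target}$.

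Then $\sigma_t^T$ converges in trace norm to an operator $\sigma^T$. Every vector $v$ is the incoming data of a unique limit solution. The outgoing data of this solution are $\sigma^Tv$, and they are holomorphic on a fixed neighbourhood of the curves.
\end{propo}
\noindent{\it Proof}. We first prove the following claim.

$(\star)$ {\it Let $t\to\infty$ along a sequence. If the incoming data of $(h,k)=(h_t,Th_t)$ converge weakly to $v$, then the outgoing data converge, uniformly on a fixed neighbourhood of the curves, to those of a limit solution with incoming data $v$.}

Take $T=S$ and fix a small $\eta>0$. For $0\leq a<4$, let $\mathcal C_*(a):=\{a\eta<u_Q<4\eta\}$, and let $\mathcal C_j(a)$ be the component of $\{a\eta<\theta-u_Q<4\eta\}$ which surrounds $\Delta_j$. We take $\eta$ so small that these annuli are bounded, and that $\mathcal C_*(0)$ and $\gamma_j\mathcal C_j(0)$ are relatively compact in our collars. Set
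$$F_j:=t^{2s-1}\zeta_jJA_j(e_jh_j),\qquad F:=\sum_jF_j=t^{2s-1}J(e_*k),\qquad H:=F/E_Q.$$
By (\ref{cov}), $H$ is holomorphic in the interior of $Q$ and vanishes at $\infty$. By (\ref{zeta}), on $\mathcal C_j(0)$ we have
\begin{equation}\label{Fj}
\frac{F_j}{E_Q}=\sqrt{\gamma_j'}\,\Big(\frac{t^{2s-1}K_j(e_jh_j)}{E_P}\Big)\circ\gamma_j.
\end{equation}
Let $M$ be the maximum of $|H|$ on $\{\eta\leq u_Q\leq\theta-\eta\}$, and assume first that $M$ is bounded.

{\it Step 1.} The function $F_i$ is the Cauchy integral of $F$ over the curve $\{u_Q=\theta-4\eta\}$ around $\Delta_i$. It is therefore $O(e^{t(\theta-4\eta)})$ on $\mathcal C_j(0)$ for $j\neq i$. Hence $F_j/E_Q-H\to0$ locally uniformly on $\mathcal C_j(0)$. This is where we need all the curves $\partial\Delta_j$ to lie on the same level.

{\it Step 2.} In particular $F_j/E_Q$ is locally bounded on $\mathcal C_j(1)$, and $F/E_Q$ is bounded on $\mathcal C_*(1)$. Apply Lemma \ref{frac} to $K_j^{-1}$, using (\ref{Fj}), and to $J^{-1}$. We find that $h_j$ is locally bounded on $\gamma_j\mathcal C_j(1)$, and $k$ on $\mathcal C_*(1)$.

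{\it Step 3.} The outgoing parts $h_j^-$ and $k^+$ are Cauchy integrals over level curves in these smaller annuli. They are thus locally bounded on $\gamma_j\mathcal C_j(0)$ and $\mathcal C_*(0)$, and bounded on a fixed neighbourhood of $\Sigma_j$ and $\Sigma_*$. The incoming parts $h_j^+$ and $k^-$ are bounded in $L^2$, hence locally bounded on the same open annuli. So $h_j$ is locally bounded on $\gamma_j\mathcal C_j(0)$, and $k$ on $\mathcal C_*(0)$.

{\it Step 4.} Now apply Lemma \ref{frac} to $K_j$ and $J$. Together with Step 1, it gives
$$H-\sqrt{\gamma_j'}\,(m_jh_j)\circ\gamma_j\to0\ \text{ on }\mathcal C_j(0),\qquad H-m_0k\to0\ \text{ on }\mathcal C_*(0),$$
locally uniformly. In particular $H$ is locally bounded in the interior of $Q$.

By Montel's theorem, $H$ and the outgoing data converge along a subsequence. The incoming data converge locally uniformly in the open annuli, so the limit is a limit solution with incoming data $v$. It is unique by Lemma \ref{unique}, so the whole sequence converges. If $M$ were unbounded, we could divide by $M$ along a subsequence and obtain a limit solution with zero incoming data and $H\neq0$, contrary to Lemma \ref{unique}. This proves $(\star)$ for $S$.

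For $R$, set $H:=e_0h/E_P$ and use the analogous annuli in $P$. On them $h=(1+o(1))H$ and $k_j=(1+o(1))H$. This replaces Steps 1, 2 and 4, and the rest is unchanged.

By $(\star)$, for large $t$ no pair $(h,Th)$ has zero incoming data and outgoing data of norm one. Thus $h\mapsto(Th)^-$ is injective from $\V^-_{\rm source}$ to $\V^-_{\rm target}$. Both spaces have dimension $|n|$, and the first assertion follows.

Let $v_t\to v$ weakly. The projections of $v_t$ onto $H^+_{\rm source}\oplus\V^-_{\rm target}$ also tend weakly to $v$, by $\S2.2$. By $(\star)$, a limit solution with incoming data $v$ exists, and $\sigma_t^Tv_t$ tends to its outgoing data $\sigma^Tv$ in the Bergman space $\mathcal B$ of a fixed neighbourhood of the curves. By the Banach--Steinhaus theorem $\sigma^T$ is bounded into $\mathcal B$. It is compact after shrinking the neighbourhood, so that $(\sigma_t^T-\sigma^T)v_t\to0$ in $\mathcal B$. As the unit ball is weakly compact, $\sigma_t^T\to\sigma^T$ in norm as operators into $\mathcal B$. Restriction from $\mathcal B$ to $L^2$ of the curves is trace class, and we are done. $\square$

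The proof never uses that $\Sigma_0$ and $\Sigma_*$ are the same curve. It remains valid if they are moved to nearby level curves, with $P$ and $Q$ trimmed accordingly. Below we also let $R$, $S$ and the scattering operators act on functions with values in a Hilbert space, by tensoring with the identity. This does not change operator norms.

\section{Counting singular values}
In this section we prove Theorem \ref{singular}. All constants are independent of $t$, $N$ and the twist. Take $n_j=\lfloor t\phi_j\rfloor$ with $t$ large. Move $\Sigma_0$ to $\{u_P=-\delta\}$ and $\Sigma_*$ to $\{u_Q=\delta\}$, for a small fixed $\delta>0$. Given $f\in\mathcal H_N$, set
$$h:=f/e_0,\qquad w:=Rh,\qquad k:=e^t\lt_Nf/e_*.$$
Then $k=S(Yw)$, where $Y$ acts on the $j$-th component as $e^t\zeta_j^{-1}U_j$. Both $Y$ and $Y^{-1}$ are bounded, by (\ref{zeta}). We have
$$(w^+,h^-)=\sigma_t^R(h^+,w^-),\qquad(k^+,Yw^-)=\sigma_t^S(Yw^+,k^-).$$
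Let $\epsilon>0$. The scattering operators converge in norm to compact operators. There is therefore a fixed projection $\Pi$ of finite rank $M_0$ on $\bigoplus_{j=1}^dL^2(\Sigma_j)$, preserving each of the $2d$ Hardy spaces, such that for large $t$ the condition $\Pi w=0$ implies
$$\|w^+\|+\|h^-\|\leq C\|h^+\|+\epsilon\|w^-\|,\qquad\|k^+\|+\|Yw^-\|\leq C\|k^-\|+\epsilon\|Yw^+\|.$$
Fix $\epsilon$ small and add these inequalities. For $f$ in a subspace $\mathcal F\subset\mathcal H_N$ of codimension at most $M_0N$, we get
\begin{equation}\label{inout}
\|h^-\|+\|k^+\|\leq C(\|h^+\|+\|k^-\|).
\end{equation}

We now compare with Bergman norms. On $\Sigma_0$, the function $h^+$ is a Cauchy integral over any curve $\{u_P=\ell\}$ with $-1/t<\ell<0$, and $|e_0|$ is bounded below on these curves. Average over $\ell$ and use the Cauchy--Schwarz inequality. Arguing likewise for $k^-$ with the curves $\{u_Q=\ell\}$, we obtain
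$$\|h^+\|\leq C\sqrt t\,\|f\|_{\mathcal H_N},\qquad\|k^-\|\leq C\sqrt t\,e^t\|\lt_Nf\|_{\mathcal H_N}.$$
Conversely, $h^-$ is pointwise $O(\|h^-\|)$ on $\{-\delta/2\leq u_P\leq0\}$, and the integral of $|e_0|^2$ over this annulus is $O(1/t)$. If $f=e_0h^-$, the rest of $\Omega_0$ gives an exponentially small contribution by the maximum principle. The same reasoning applies to $e_*k^+$. Thus
$$h^+=0\ \Rightarrow\ \sqrt t\,\|f\|_{\mathcal H_N}\leq C\|h^-\|,\qquad k^-=0\ \Rightarrow\ \sqrt t\,e^t\|\lt_Nf\|_{\mathcal H_N}\leq C\|k^+\|.$$
The condition $h^+=0$ defines a subspace of dimension $N|n|$, and $k^-=0$ a subspace of codimension at most $N|n|$. Intersect them with $\mathcal F$ and use (\ref{inout}). On the first intersection $\|\lt_Nf\|\geq C^{-1}e^{-t}\|f\|$, and on the second $\|\lt_Nf\|\leq Ce^{-t}\|f\|$. The min-max principle yields
$$\mathcal N(Ce^t)\geq N(|n|-M_0),\qquad\mathcal N(e^t/2C)\leq N(|n|+M_0).$$
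Since $|n|=t\kappa(\Omega_0)+O(1)$, this proves the theorem for large $r$. Bounded values of $r$ follow by monotonicity.

It remains to allow $\Re s\leq0$. Let $\varpi$ be multiplication by $\prod_i(x-\gamma_i(\infty))$. Since $\gamma_j-\gamma_j(\infty)$ is a non-zero multiple of $\sqrt{\gamma_j'}$, the product $\lt_N\varpi$ is a twisted transfer operator with exponent $s+1/2$ and a new function $G$. On $\mathcal H_N$, the operator $\varpi$ is bounded above and below uniformly in $N$, and its range has codimension $dN$. Hence
$$C^{-1}\mu_{k+dN}(\lt_N)\leq\mu_k(\lt_N\varpi)\leq C\mu_k(\lt_N).$$
The theorem for $s+1/2$ thus implies the theorem for $s$, and we conclude by induction. $\square$

\section{Determinants, theta functions and eigenvalues}
In this section we assume (H2). By (\ref{H2}) we can identify $\V_*$ with $\V_0$.

\subsection{A determinant identity}
Put $\mathbb L:=\bigoplus_{j=0}^dL^2(\Sigma_j)=\mathbb L^+\oplus\mathbb L^-$. On its subspace $\V_0\oplus\V_D$, define $T(h_0,w):=(Sw,Rh_0)$. The operators $\sigma_t^R$ and $\sigma_t^S$ combine into an operator $\sigma_t$ on $\mathbb L$ such that
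$$\sigma_t(h^++k^-)=k^++h^-\quad\text{when }k=Th.$$
It converges in trace norm to an operator $\sigma$. Let $Y_1,\ldots,Y_d$ be invertible operators on a Hilbert space $\mathcal K$, and let $Y_0=1$. We let $Y$ act on $\mathbb L\otimes\mathcal K$ as $Y_j$ on the $j$-th component. We let $Y^\sharp$ act as $Y$ on $\mathbb L^+\otimes\mathcal K$ and as $Y^{-1}$ on $\mathbb L^-\otimes\mathcal K$.

\begin{propo}\label{detid}
For $t$ large there is $c_n\neq0$ such that, for all $N$ and all invertible $N\times N$ matrices $Y_j$,
$$\det\Big(1-\sum_{j=1}^de^{(Bn)_j}A_j\otimes Y_j\Big)=c_n^N\,\prod_{j=1}^d(\det Y_j)^{n_j}\,\det(1-Y^\sharp\sigma_t).$$
\end{propo}
\noindent{\it Proof}. The operator on the left is the restriction to the Hardy spaces of the $D_j$, followed by a summation. Both factors are trace class, and we may exchange them inside the determinant. It follows that the determinant is the same on the Bergman and Hardy spaces of $\Omega_0$, and that it depends on $\Omega_0$ only through the branches of $(\gamma_j')^s$ on the $D_i$. Conjugating by $e_0$, we see that it equals $\det(1-SYR)=\det(1-YT)$.

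Let $\Xi h:=h^++(Th)^-$. This is a finite rank perturbation of the identity of $\V_0\oplus\V_D$, and it is invertible by Proposition \ref{scatt}. Set $c_n:=\det\Xi$. With $k=Th$ we have
$$(1-Y^\sharp\sigma_t)\Xi h=(h^+-Yk^+)+(k^--Y^{-1}h^-).$$
Multiplying the second bracket by $-Y$ turns the right hand side into $(1-YT)h$. On the space $\bigoplus_{j=0}^d\V_j^-\otimes\C^N$, of even dimension $2N|n|$, the determinant of $-Y$ is $\prod_j(\det Y_j)^{n_j}$. Finally $\sigma_t$ takes its values in $\V_0\oplus\V_D$, so the last determinant may be computed on $\mathbb L\otimes\C^N$. $\square$

\subsection{Automorphic forms and the theta function}
Given invertible operators $Z_j$ on $\mathcal K$, consider the holomorphic maps $H:\mathscr D\to\mathcal K$ such that
\begin{equation}\label{auto}
H(\infty)=0,\qquad H=\sqrt{\gamma_j'}\;Z_j\,H\circ\gamma_j\quad(1\leq j\leq d).
\end{equation}

\begin{lem}\label{kernel}
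There is $\beta\in(\C^*)^d$ with the following property. For any $\mathcal K$ and $Y$, if $1-Y^\sharp\sigma$ is not injective on $\mathbb L\otimes\mathcal K$, then (\ref{auto}) has a non-zero solution with $Z_j=\beta_jY_j$.
\end{lem}
\noindent{\it Proof}. Let $v=Y^\sharp\sigma v\neq0$. The two limit solutions with incoming data $v$ form a pair $(h,k)$ such that $h=Yk$. Since $\sigma v$ is holomorphic near the curves, so are $h$ and $k$. The associated functions $H_P$ and $H_Q$ are therefore holomorphic near $P$ and $Q$. They are not both zero, and
$$H_Q=m_0H_P\ \text{ near }\partial\Omega_0,\qquad H_Q=\sqrt{\gamma_j'}\;Y_j\,(m_jH_P)\circ\gamma_j\ \text{ near }\partial\Delta_j.$$
Cover $X$ by thin neighbourhoods of $P$ and $Q$. Consider the additive cocycle $c$ equal to $\log m_0$ near $\Sigma_0$ and to $\log m_j-\log\beta_j$ near $\Sigma_j$. By the normalization of the $\omega_i$, we can choose $\beta$ so that $\int_{\partial P}c\,\omega_i=0$ for all $i$. By Serre duality \cite[\S17]{Forster}, $c$ is then a coboundary. Exponentiating, we find non-vanishing holomorphic functions $g_P,g_Q$ with
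$$g_Q=m_0g_P\ \text{ near }\partial\Omega_0,\qquad\beta_jg_Q=(m_jg_P)\circ\gamma_j\ \text{ near }\partial\Delta_j.$$
The quotients $H_P/g_P$ and $H_Q/g_Q$ glue to a function $H$ near the fundamental domain $P\cup Q$, which satisfies (\ref{auto}) near $\partial\Delta_j$. As $H(\infty)=0$, the half-form $H\sqrt{dx}$ is holomorphic at $\infty$ too. It extends to $\mathscr D$ by automorphy. $\square$

\noindent{\it Proof of Theorem \ref{theta}}. For $N=1$ and $Y=y\in(\C^*)^d$, set $\Theta_n(y):=\det(1-y^\sharp\sigma_t)$. These functions converge locally uniformly to $\Theta(y):=\det(1-y^\sharp\sigma)$. A scalar solution of (\ref{auto}) is a holomorphic section of a line bundle of degree $d-1$ on $X$. As $Z$ runs over $(\C^*)^d$, which covers the Jacobian $(\C^*)^d/e^{B\Z^d}$, we obtain all line bundles of this degree. A general one has no section, so $\Theta\not\equiv0$ by Lemma \ref{kernel}.

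Let $\delta_k$ be the $k$-th basis vector of $\Z^d$. Comparing Proposition \ref{detid} for $n$ and for $n+\delta_k$, we see that $\Theta_n(e^{B\delta_k}y)$ is a constant multiple of $y_k\Theta_{n+\delta_k}(y)$. Since $\Theta\not\equiv0$, we get in the limit
$$\Theta(e^{B\delta_k}y)=\varrho_k\,y_k\,\Theta(y),\qquad\varrho_k\neq0.$$
The Laurent coefficients of $\Theta$ thus satisfy $\theta_l\,e^{(Bl)_k}=\varrho_k\theta_{l-\delta_k}$. With $\chi_k:=\varrho_ke^{-B_{kk}/2}$, this gives $\Theta(y)=\theta_0\vartheta(\chi y)$. The first assertion follows, with $C_n=\theta_0c_n$.

If $d=2$, the theta divisor is isomorphic to $X$, so it receives no non-constant holomorphic map from $\C^*$. Hence for each $y$ the function $z\mapsto\Theta(zy)$ is not identically zero. Let $t\to\infty$ and $n_j=\lfloor tp_j\rfloor$. Along a subsequence, $e^{t\one-Bn}$ tends to some $y\in(\C^*)^2$. Choose radii $\rho_-<1<\rho_+$ such that $\Theta(zy)\neq0$ for $|z|=\rho_\pm$. The argument principle gives $\mathcal M(\rho_\pm e^t)=|n|+O(1)$ along the subsequence. So $\mathcal M(e^t)-\kappa t$ is bounded along a subsequence of any sequence, and is therefore bounded. $\square$

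\subsection{Uniform spectral gaps}
Let $\mathcal G$ be the set of $\alpha\in\R^d$ such that (\ref{auto}) with $Z_j=e^{\alpha_j}V_j$ has only the zero solution, for every Hilbert space $\mathcal K$ and all unitary operators $V_j$. Set
$$\alpha(t,n):=t\one-(\Re B)n+\log|\beta|\in\R^d.$$
If $\alpha(t,n)$ stays bounded, then so does $n-tp$.

\begin{propo}\label{gaps}
Let $\mathcal G_0\subset\mathcal G$ be compact and connected. There exist a neighbourhood $\mathcal O$ of $\mathcal G_0$ in $\R^d$, an integer $\nu$ and $t_0>0$ such that, if $t\geq t_0$ and $\alpha(t,n)\in\mathcal O$, then for all $N$ and all unitary twists,
$$\mathcal M(e^t)=N(|n|+\nu).$$
\end{propo}
\noindent{\it Proof}. Consider all $Y$ of the form $Y_j=y_jU_j$, where $\log|\beta y|\in\mathcal G_0$ and the $U_j$ are unitary matrices of any size. We claim that $1-Y^\sharp\sigma$ is bounded below uniformly in $Y$.

If not, there are such $Y^{(i)}$ and unit vectors $v_i\in\mathbb L\otimes\C^{N_i}$ with $(1-Y^{(i)\sharp}\sigma)v_i\to0$. Take an orthonormal basis $(\varphi_l)$ of $\mathbb L$ adapted to its $2d+2$ Hardy spaces, and write $v_i=\sum_l\varphi_l\otimes v_{i,l}$. The operators $Y^{(i)\sharp}$ are uniformly bounded and act separately on each coordinate, while $\sigma$ is compact. Therefore
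$$\lim_{L\to\infty}\ \limsup_{i\to\infty}\ \sum_{l>L}\|v_{i,l}\|^2=0.$$
Let $\mathcal K$ be the ultraproduct of the spaces $\C^{N_i}$ along a free ultrafilter. By the last formula, the $v_i$ define a unit vector of $\mathbb L\otimes\mathcal K$ in the kernel of $1-Y^\sharp\sigma$, where $Y$ is the ultraproduct of the $Y^{(i)}$. We have $\beta_jY_j=e^{\alpha_j}V_j$ with $V_j$ unitary and $\alpha\in\mathcal G_0$. This contradicts Lemma \ref{kernel}, and the claim is proved.

By perturbation, the lower bound persists for $\log|\beta y|$ in a small compact connected neighbourhood $\mathcal O$ of $\mathcal G_0$, and with $\sigma_t$ in place of $\sigma$ for $t\geq t_0$. The determinants $\det(1-Y^\sharp\sigma_t)$ then do not vanish.

Apply Proposition \ref{detid} with $Y_j=ze^{-(Bn)_j}U_j$, where $z$ runs over the circle $|z|=e^t$. The left hand side is $\det(1-z\lt_N)$. It does not vanish on this circle, and its winding number is $\mathcal M(e^t)$. The middle factor contributes $N|n|$. Since the unitary group is connected, the winding number of the last factor can be computed at $U_1=\ldots=U_d=1$, where this factor is $\Theta_n^N$. For large $t$, the winding number of $\Theta_n$ is that of $\Theta$ along the circle $\{e^{i\varphi}y\}$, with $y=e^{t\one-Bn}$. This is an integer $\nu$ independent of $y$, because the set $\{\log|\beta y|\in\mathcal O\}$ is connected. $\square$

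\begin{cor}\label{crit}
If the closure of $\{\alpha(t,n):t\in\R,\ n\in\Z^d\}$ meets $\mathcal G$, then (\ref{weyl}) holds for all $N$, all unitary twists and all $r\geq1$.
\end{cor}
\noindent{\it Proof}. Take for $\mathcal G_0$ a point of the intersection. An orbit of a linear flow on the torus $\R^d/(\Re B)\Z^d$ returns with bounded gaps to any open set that it meets. At the large return times, Proposition \ref{gaps} gives $\mathcal M(e^t)=N(\kappa t+O(1))$. We conclude by monotonicity of $\mathcal M$. $\square$

\noindent{\it Proof of Theorem \ref{real}}. By Kronecker's theorem the points $\alpha(t,n)$ are dense in $\R^d$, so it is enough to show that $0\in\mathcal G$. We use a positivity argument, whose conclusion for line bundles is classical \cite[Chapter VI]{Fay}. Let $H$ solve (\ref{auto}) with unitary $Z_j$. Since $\sqrt{\gamma_j'}$ has real coefficients, the form $\langle H(x),H(\overline x)\rangle\,dx$ is invariant under the group. It is holomorphic, also at $\infty$, and so descends to $X$. By Stokes' theorem, its integral over the boundary of the image of the upper half-plane vanishes. This is the integral of $\|H(x)\|^2$ over a fundamental set in $\mathscr D\cap\R$. Hence $H=0$. $\square$

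\section{Effective examples}
\subsection{Strong contractions}
Let $\gamma_j$ be given by (\ref{example}), with $a_j\in\Omega_0$ and $b_j\notin\overline{\Omega_0}$ for some regular domain $\Omega_0$. Set $L_j:=\log(1/|q_j|)$. In this subsection asymptotic notation refers to $\max_j|q_j|\to0$, the fixed points being given.

Fix $\epsilon>0$ so small that the $2d$ discs $\{|\xi_j|\leq\epsilon\}$ and $\{|\xi_j|\geq1/\epsilon\}$ are bounded, disjoint, and avoid $\partial\Omega_0$. In the setting of Theorem \ref{main}, we ask that they avoid the annulus $2/5\leq|x|\leq5/2$. Let $W$ be the complement of their interiors. The surface $X$ is the union of $W$ and of the $d$ long tubes $\{|q_j|/\epsilon\leq|\xi_j|\leq\epsilon\}$. The second part of the next lemma is classical \cite[Chapter III]{Fay}.

\begin{lem}\label{tubes}
For small multipliers the following holds.
\begin{enumerate}
\item The set $\mathcal G$ contains the box $\{|\alpha_j|\leq L_j/2-K_1,\ 1\leq j\leq d\}$, where $K_1$ does not depend on the multipliers.
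\item On $W$ we have $\omega_i=d\xi_i/\xi_i+o(1)$. Moreover $\Re B_{ij}=\delta_{ij}L_j+O(1)$ and $p_j=(1+o(1))/L_j$.
\end{enumerate}
\end{lem}
\noindent{\it Proof}. Let $H$ solve (\ref{auto}) with $Z_j=e^{\alpha_j}V_j$, and let $M:=\max_{\partial W}\|H\|$. Expand
$$H=\sqrt{\xi_j'}\sum_{k\in\Z}v_{j,k}\xi_j^k\ \text{ on }|\xi_j|=\epsilon,\qquad H=\sqrt{\xi_j'}\sum_{k\in\Z}w_{j,k}\xi_j^k\ \text{ on }|\xi_j|=1/\epsilon.$$
Cauchy's estimates give $\|v_{j,k}\|\leq CM\epsilon^{-k}$ and $\|w_{j,k}\|\leq CM\epsilon^k$. The first series converges on the whole tube, so (\ref{auto}) gives
$$\|w_{j,k}\|=e^{\alpha_j-(k+1/2)L_j}\|v_{j,k}\|.$$
By Liouville's theorem, $H$ is the sum of its principal parts:
$$H=\sum_j\sqrt{\xi_j'}\,\Big(\sum_{k<0}v_{j,k}\xi_j^k+\sum_{k\geq0}w_{j,k}\xi_j^k\Big)\quad\text{on }W.$$
Estimate each coefficient in this formula through its partner on the other circle. If $|q_j|<\epsilon^2/2$, we get $M\leq C'M\sum_je^{|\alpha_j|-L_j/2}$. This forces $M=0$ when $K_1$ is large, which proves (1).

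For (2), expand $\omega_i$ in the forms $\xi_j^{k-1}d\xi_j$. Now $w_{j,k}=q_j^kv_{j,k}$ and $v_{j,0}=\delta_{ij}$. The same argument gives $\omega_i=d\xi_i/\xi_i+O(M\max_j|q_j|)$ on $W$, where $M$ is the maximum of $|\omega_i/dx|$ on $\partial W$. In particular $M$ is bounded, and so is the oscillation of $\log|\mathcal E_i|$ on $W$. Across the $j$-th tube, the circular mean of $\log|\mathcal E_i|$ changes by $\delta_{ij}(L_j+2\log\epsilon)$. This gives the estimate on $\Re B$. Finally $(\Re B)p=\one$ reads $L_jp_j=1+O(\sum_k|p_k|)$, and the last claim follows. $\square$

\begin{lem}\label{levels}
For small multipliers, the domains $D_j,\Delta_j$ can be chosen so that (H1) holds on $\Omega_0$. If $|a_j|<2/5$ and $|b_j|>5/2$, they can instead be chosen so that (H2) holds on a regular domain $\Omega_1\supset\{|x|\leq2/5\}$. In both cases they lie in the complement of $W$.
\end{lem}
\noindent{\it Proof}. The surface $X_0$ and the function $u$ do not depend on where the tubes are cut. Let $g$ be the sum of the Green functions of $\Omega_0$ with poles $a_j$. On $\Omega_0\setminus\bigcup_j\{|\xi_j|<|q_j|/\epsilon\}$, the maximum principle gives $0\leq1-u\leq g/(\min_jL_j-C)$. So $u=1+o(1)$ on $W\cap\Omega_0$, and likewise $u=o(1)$ on the rest of $W$.

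View a tube as a flat cylinder of circumference $2\pi$, with height $\ell\in[0,\Lambda]$, where $\Lambda\to\infty$. By the maximum principle $u=\ell/\Lambda+o(1)$, so the set $\{u=1/2\}$ lies in the middle third. The circular mean of $u$ is affine in $\ell$, with slope $(1+o(1))/\Lambda$. In the middle third, the other Fourier modes contribute $O(e^{-\Lambda/3})$ to the gradient. Hence $\partial_\ell u>0$ there, and $\{u=1/2\}$ is an analytic Jordan curve going once around the tube. We take it as $\partial D_j$, which determines $\Delta_j$. Then (H1) holds.

For the second claim, let $v$ be $\sum_jp_j\log|\mathcal E_j|$ plus a constant, so that $v\circ\gamma_j=v-1$. By Lemma \ref{tubes} the $p_j$ are positive, and we can choose the constant so that
$$v=\sum_jp_j\big(\log|\xi_j|+o(1)\big)\quad\text{in }C^1(W).$$
We have $|\xi_j|<20/21$ on $|x|=2/5$ and $|\xi_j|>21/20$ on $|x|=5/2$. On the closed annulus between these circles,
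$$|x|\,\frac{\partial\log|\xi_j|}{\partial|x|}=\Re\frac1{1-a_j/x}+\Re\frac{x/b_j}{1-x/b_j}>\frac12-\frac12=0.$$
So $\{v=0\}$ meets this annulus in an analytic Jordan curve, which bounds a domain $\Omega_1$. For this domain $u=v+1$ on $P$ and $u=v$ on $Q$, and $du$ is harmonic on $X$. Since $v=o(1)$ on $W$, the argument in the tubes applies again, and (H2) holds. $\square$

\noindent{\it Proof of Theorem \ref{main}}. By the first paragraph of the proof of Proposition \ref{detid}, the eigenvalues of $\lt_N$ are the same on $\D$ and on $\Omega_1$. We may therefore use $\S5$. Set
$$c:=(\Re B)^{-1}\log|\beta|,\qquad\tau_j:=c_j+\tfrac12,\qquad n_j:=\lfloor p_jt+\tau_j\rfloor,$$
so that $\alpha(t,n)=(\Re B)(tp+c-n)$. Suppose that $\mathrm{dist}(p_jt+\tau_j,\Z)\geq Kp_j$ for all $j$. Then $|tp_j+c_j-n_j|\leq\frac12-Kp_j$, and Lemma \ref{tubes} gives
$$|\alpha_j(t,n)|\leq L_j/2-KL_jp_j+C\leq L_j/2-K/2+C,$$
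where $C$ depends only on the fixed points. With $K:=2(C+K_1)$, the point $\alpha(t,n)$ lies in the box of Lemma \ref{tubes}. Proposition \ref{gaps}, applied to this box, gives $\mathcal M(e^t)=N(|n|+\nu)$ for large $t$. Replacing $\tau_1$ by $\tau_1+\nu$, we obtain part (2).

The excluded values of $t$ have density at most $2K\kappa$, which is less than $1$ if $q_0$ is small. Some $\alpha(t,n)$ thus lies in $\mathcal G$, and part (1) follows from Corollary \ref{crit}. $\square$

\subsection{Slit cylinders and pairs of pants}
We end with real systems for which the constants are explicit. Choose heights $0=h_0<h_1<\ldots<h_d$. From the cylinder $(\R/\Z)\times(0,h_d)$, remove $d-1$ horizontal slits
$$[x_k^-,x_k^+]\times\{h_k\},\qquad0<x_k^-<\tfrac12<x_k^+<1,\quad1\leq k\leq d-1.$$
The resulting surface is the quotient of the upper half-plane by a Schottky group in $\mathrm{PSL}_2(\R)$, and $X$ is its double. The $d$ vertical segments with abscissa $1/2$ cut it into a simply connected piece. Lift this piece to the half-plane and add its mirror image. We get a fundamental domain bounded by $2d$ analytic Jordan curves, which are paired by generators $\gamma_1,\ldots,\gamma_d$.

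On this domain the abscissa, taken in $[-\frac12,\frac12]$ and extended by even reflection, is harmonic. Let $\partial D_j$, $\partial\Omega_0$ and $\partial\Delta_j$ be the curves on which it equals $-\frac12$, $0$ and $\frac12$. After a real change of coordinate, $\infty$ lies in the interior of $Q$. The differential of the abscissa is harmonic on $X$, so (H2) holds. Computing fluxes, we find
$$p_j=\frac{h_j-h_{j-1}}{\pi},\qquad\kappa=\frac{h_d}{\pi}.$$
Theorems \ref{singular} and \ref{theta} apply to all these systems, and Theorem \ref{real} applies for almost every choice of heights. No smallness is assumed.

By the circular slit theorem \cite[Chapter 6, \S5]{Ahlfors}, every hyperbolic pair of pants with three funnels arises in this way with $d=2$. In that case $\pi\kappa$ is the extremal distance between the ends of the two funnels which correspond to $\gamma_1$ and $\gamma_2$.

\end{document}
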